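\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Count}{\mathit{Count}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Term}{\mathit{Term}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
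\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}

\title{Polynomial Termination of VASS MDPs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A VASS MDP is a finite Markov decision process whose transitions update integer counters. It terminates when a counter becomes negative. Ajdar\'ow recently gave a dichotomy, decidable in polynomial time, for the termination time from initial counter values $n$. With high probability, either this time is below any given superpolynomial function under all strategies (and below an explicit polynomial if the VASS MDP is DAG-like), or some strategy makes it at least $2^{n^{1/2-\varepsilon}}$. We give a short proof that uses only Farkas' lemma and textbook probability. It also improves the lower bound to the optimal $2^{\Omega(n)}$. The same results hold for counter and transition complexity in strongly connected VASS MDPs. For these two measures the original theorem is also stated without strong connectivity, and we show that this part is false. We prove the dichotomy that does hold there: the exponential bound is reached with probability bounded away from zero, and deciding which case holds is NP-hard.
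\end{abstract}

\section{Introduction}

\textbf{Probabilistic Programs \& VASS:}
A vector addition system with states (VASS) is a finite graph whose edges add integer vectors to a tuple of counters. It over-approximates a program with integer variables by turning tests into non-deterministic choices. If the program also tosses coins, some states choose their edge at random, and the result is a VASS MDP.

\smallskip\noindent
\textbf{Our Setting:}
All counters start at $n$, and the computation terminates once one of them is negative. A strategy resolves the non-determinism and tries to make some quantity large: the running time $\cL$, the largest value $\cC[c]$ of a counter $c$, or the number $\cT[t]$ of uses of a transition $t$. Expected running time is infinite already for a fair random walk. We therefore use the \emph{asymptotic estimates} of \cite{AK23}, which are bounds that hold with probability tending to one.

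\begin{example}\label{ex-coins}
There are two counters. A non-deterministic state $p$ moves, with zero update, to one of two probabilistic states $q_1,q_2$. From $q_i$ the computation returns to $p$, with update $(1,-1)$ with probability $i/3$ and $(-1,1)$ otherwise. Choosing between $q_1$ and $q_2$ uniformly gives a fair gambler's ruin, which lasts about $n^2$ steps. A strategy that steers back towards $(n,n)$ survives for $2^{\Omega(n)}$ steps. No strategy does essentially better. Any $2n+1$ consecutive updates $(1,-1)$ cause termination, and they occur with probability at least $3^{-2n-1}$, so $\E[\cL]\le 2^{O(n)}$.
\end{example}

\noindent
\textbf{Our Contribution:}
The main theorem of Ajdar\'ow \cite[Theorem~5]{A26} says that each of $\cL,\cC[c],\cT[t]$ either has every superpolynomial function as an upper asymptotic estimate (and an explicit polynomial, in the DAG-like case), or has the lower asymptotic estimate $2^{\sqrt n}$. It also says that the case can be determined in polynomial time. Our results are as follows (Theorem~\ref{thm-main} and Proposition~\ref{prop-limits}).
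\begin{itemize}
\item We give a short proof of this theorem for $\cL$ in all VASS MDPs, and for $\cC[c]$ and $\cT[t]$ in strongly connected ones. The proof gives the lower estimate $2^n$ in place of $2^{\sqrt n}$. This answers the question left open in \cite[Section~5]{A26}, and is optimal by Example~\ref{ex-coins}.
\item For $\cC[c]$ and $\cT[t]$ without strong connectivity, the statement in \cite{A26} has a four-state counterexample. We prove a corrected dichotomy with the same upper estimates, in which the exponential case has probability bounded away from zero. Deciding it is NP-hard.
\end{itemize}

The proof in \cite{A26} relies on two results of \cite{AK23}: the classification of one-dimensional VASS MDPs, and a decomposition of computations into interleaved Markov chains. Its lower bound further splits each chain into a deterministic and a probabilistic part, distributes the counters among bins, and controls nine events using eight auxiliary exponents. Three changes let us avoid all of this.
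\begin{enumerate}
\item We remove a transition only by means of a ranking function that depends on counters already known to be bounded. A second moment computation then bounds its use (Lemma~\ref{lem-upper}).
\item Bounded counters may have weights of either sign. One application of Farkas' lemma then gives all the geometry needed for the lower bound (Lemma~\ref{lem-dual}).
\item The witness strategy cancels the error of each iteration in the very next one. Errors on the bounded counters never accumulate, and a union bound suffices (Section~\ref{sec-analysis}).
\end{enumerate}

\noindent
\textbf{Related Work:}
For VASS, the polynomial/exponential dichotomy is due to Leroux \cite{Leroux}. Zuleger \cite{Zuleger} computes the exact degree in the strongly connected case; see also \cite{BCKNVZ}. These algorithms prune transitions by linear programming, following Kosaraju and Sullivan \cite{KS}. From \cite{Leroux,Zuleger} we take the pruning scheme, the counter weights that vary between components, and the pumping in rounds of growing length. For VASS MDPs, linear complexity is studied in \cite{BCKNV,AK23}, and our ranking functions are a variant of those in \cite{AK23}. The preprint \cite{A25} treats exact degrees in strongly connected VASS MDPs, again with lower estimate $2^{\sqrt n}$. We do not consider exact degrees.

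Our overall plan is that of \cite{A26}. In particular, we owe to \cite{A25,A26} the insight that after pruning, every random fluctuation of the bounded counters can be compensated by a multi-component. Steering against the current deviation is an old idea that goes back at least to Blackwell \cite{Blackwell}. Section~\ref{sec-general} follows \cite{A26} in bounding the number of changes of end component, and follows \cite{AK21} in deleting the counters that have become exponential.

\section{Preliminaries}

Vectors are compared componentwise, $|\bz|$ is the $\ell_1$-norm, and $\vec n$ is the vector with all entries $n$. A function $f:\R\to\R$ is \emph{superpolynomial} if $f(x)\in\Omega(x^e)$ for every $e$.

\subsection{VASS Markov Decision Processes}

\begin{definition}
A \emph{VASS MDP} $\A$ has a set $\Count$ of $d$ counters, a finite set $Q$ of states, each \emph{non-deterministic} or \emph{probabilistic}, and a finite set $T$ of transitions. A transition $t=(p,\bu_t,q)$ leads from $p$ to $q$ and has an update $\bu_t\in\Z^{\Count}$; parallel copies are allowed. The sets of transitions leaving and entering $p$ are $\Out(p)\neq\emptyset$ and $\In(p)$. If $p$ is probabilistic, the transitions $t\in\Out(p)$ carry positive rational probabilities $P(t)$ with sum $1$.
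\end{definition}

We fix $U\ge1$ that bounds the absolute value of every entry of every update. An \emph{action} is either the set $\Out(p)$ for a probabilistic $p$, or a singleton $\{t\}$ where $t$ leaves a non-deterministic state. In the second case we put $P(t)=1$. The actions partition $T$.

A \emph{configuration} $p\bv$ consists of a state and a vector $\bv\in\Z^{\Count}$. In each step, a \emph{strategy} $\sigma$ selects an action $\alpha$ at the current state, possibly at random and depending on the whole history. Then $t\in\alpha$ is drawn with probability $P(t)$, the state changes along $t$, and $\bu_t$ is added to the counters. This defines a probability measure $\prob^\sigma_{p\bv}$ on infinite \emph{computations} $p_0\bv_0,t_0,p_1\bv_1,t_1,\dots$ starting in $p\bv$. Let $\Term\le\infty$ be the first $i$ such that $\bv_i$ has a negative entry.

An \emph{end component} is a non-empty union of actions that forms a strongly connected graph on the states it touches. The maximal ones (\emph{MECs}) have pairwise disjoint sets of states. A transition is \emph{transient} if it lies in no MEC. We call $\A$ \emph{DAG-like} if no two distinct MECs are reachable from each other. If the graph of $\A$ is strongly connected, then $T$ is the only MEC.

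\subsection{Asymptotic Estimates}

The \emph{termination}, \emph{counter} and \emph{transition complexities} are
\[
\cL=\Term,\qquad \cC[c]=\sup\{\bv_i(c)\mid i<\Term\},\qquad \cT[t]=|\{i<\Term\mid t_i=t\}|.
\]

\begin{definition}[\cite{AK23,A26}]
Let $\F$ be one of these. A function $f$ is a \emph{lower asymptotic estimate} of $\F$ if for each $\varepsilon>0$ there are $p$ and $\sigma$ with $\prob^\sigma_{p\vec n}[\F\ge f(n^{1-\varepsilon})]\to1$ as $n\to\infty$. It is an \emph{upper asymptotic estimate} of $\F$ if $\prob^\sigma_{p\vec n}[\F\ge f(n^{1+\varepsilon})]\to0$ for all $\varepsilon>0$, $p$ and $\sigma$.
\end{definition}

Upper bounds are easier to compose in a uniform version. For a random variable $X$ we write $X\preceq n^e$ if for each $\varepsilon>0$ there is $K\geq 1$ such that
\[
\prob^\sigma_{p\bv}[X>Kn^e]\le\varepsilon\qquad\text{for all real $n\ge1$, all $\sigma$ and $p$, and all $\vec0\le\bv\le\vec n$.}
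\]

\subsection{Standard Tools}

Besides Markov's inequality and polynomial-time linear programming, we use the following facts.
\begin{itemize}
\item \emph{Farkas' lemma} \cite[Chapter~7]{Schrijver}. Let $g_1,\dots,g_j$ be linear forms on $\R^l$. A linear form that is non-positive on the cone $\{g_1\le0,\dots,g_j\le0\}$ is a non-negative combination of the $g_i$. The system $g_i\le\beta_i$ is solvable unless there are $\lambda_i\ge0$ with $\sum\lambda_ig_i=0$ and $\sum\lambda_i\beta_i<0$.
\item \emph{Ville's inequality} \cite{Ville}. A non-negative supermartingale satisfies $\prob[\sup_iY_i\ge\lambda]\le\E[Y_0]/\lambda$ for all $\lambda>0$.
\item \emph{The cycle formula} \cite[Theorems~1.7.5 and~1.7.6]{Norris}. In a finite irreducible Markov chain with invariant measure $\pi$, an excursion from $p$ until the first return to $p$ makes $\pi(q)/\pi(p)$ steps from $q$ in expectation.
\item \emph{Bernstein's inequality} \cite[Section~2.8]{Vershynin}. For all $K,\theta,\eta>0$ there is $\kappa>0$ such that the following holds. If $X_1,\dots,X_j$ are independent and $\prob[|X_i|>s]\le K\exp(-\theta s)$ for all $i$ and $s\geq 0$, then $\prob[\,|\sum_i(X_i-\E X_i)|>\eta j\,]\le2\exp(-\kappa j)$.
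\end{itemize}

\section{Polynomiality of VASS MDPs}

\begin{theorem}\label{thm-main}
Let $\A$ be a VASS MDP with $d$ counters and $w$ MECs, and put $k=3^{w\cdot d+|T|}$. Each $\F\in\{\cL,\cC[c],\cT[t]\}$ satisfies exactly one of the following.
\begin{description}
\item[(Poly)] Every superpolynomial function is an upper asymptotic estimate of $\F$. If $\A$ is DAG-like, then so is $n^k$.
\item[(Exp)] There are $\delta>0$, $p$ and $\sigma$ such that $\prob^\sigma_{p\vec n}[\F\ge2^{\delta n}]\ge\delta$ for all large $n$.
\end{description}
Suppose moreover that $\F=\cL$ or that $\A$ is strongly connected. Then the probability in \textup{(Exp)} can be made $1-2^{-\Omega(n)}$, so in that case $2^n$ is a lower asymptotic estimate of $\F$. Under the same assumption, the case can be determined in polynomial time.
\end{theorem}

The bounds $n^k$ and $2^n$ imply the bounds $n^{2k}$ and $2^{\sqrt n}$ of \cite{A26}. The assumption in the last paragraph of the theorem does not appear in \cite[Theorem~5]{A26}, but it cannot be dropped.

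\begin{proposition}\label{prop-limits}
The following hold both for $\F=\cC[c]$ and for $\F=\cT[t]$.
\begin{enumerate}
\item In some DAG-like VASS MDP, $2^{\sqrt n}$ is neither an upper nor a lower asymptotic estimate of $\F$.
\item Deciding whether \textup{(Exp)} holds is NP-hard. This is so even for DAG-like instances without probabilistic states in which either $n$ is an upper or $2^n$ is a lower asymptotic estimate of $\F$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take counters $c',c$. A non-deterministic state $p$ has a loop that increments $c'$ and a transition to a probabilistic state. That state moves to $q$ or to $q'$, each with probability $1/2$. The only transition from $q$ is a loop $t$ that decrements $c'$ and increments $c$. The only transition from $q'$ is a loop. All other updates are zero. Looping $2^n$ times in $p$ and then leaving gives $\F\ge2^n$ with probability $1/2$, so $2^{\sqrt n}$ is not an upper estimate. On the other hand, $\F>2n$ requires starting in $p$ and reaching $q$, which has probability at most $1/2$. So $2^{\sqrt n}$ is not a lower estimate.

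(2) We simplify a reduction from \cite{AK21}. Given a CNF formula, take a counter $c$ and one counter for each clause. Take one state for each literal, with a loop that increments the counters of the clauses containing it. Both literals of each variable lead, with zero update, to both literals of the next variable. Those of the last variable lead to a final state, whose loop $t$ decrements all clause counters and increments $c$. If the formula is satisfiable, some strategy achieves $\F\ge2^n$. Otherwise every computation fails to increment some clause counter, and $\F\le2n$.
\end{proof}

The argument in \cite{A26} covers two situations: some MEC on its own makes $\F$ large, or all measures are polynomial in all MECs. These are exhaustive for $\cL$, but not for $\cC[c]$ or $\cT[t]$. In both situations we obtain the estimates stated there (Section~\ref{sec-general}).

The rest of the paper proves Theorem~\ref{thm-main}. Section~\ref{sec-sc} gives the algorithm and the upper bound for one MEC, Section~\ref{sec-lower} gives the lower bound for one MEC, and Section~\ref{sec-general} combines the MECs.

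\section{Strongly Connected VASS MDPs}\label{sec-sc}

In this section and the next we fix a VASS MDP $\A$ and one of its MECs $B$. The strongly connected case is $B=T$.

\subsection{Multi-components}

Let $\bz\in\R^T$. Its \emph{effect} is $\Delta(\bz)=\sum_t\bz(t)\bu_t$, and $\Delta_C(\bz)$ is the restriction of the effect to a set $C$ of counters. For a state $p$ put
\[
\bz(p)=\sum_{t\in\Out(p)}\bz(t),\qquad \partial\bz(p)=\sum_{t\in\In(p)}\bz(t)-\bz(p).
\]
We call $\bz$ a \emph{circulation} if $\partial\bz=\vec0$. For an action $\alpha$, let $\bP_\alpha\in\R^T$ equal $P$ on $\alpha$ and $0$ elsewhere. We call $\bz$ \emph{fair} if it is a linear combination of the $\bP_\alpha$. Both notions allow negative entries. A \emph{multi-component} \cite{A26} is a non-negative fair circulation.

The support of a non-negative circulation is a union of cycles, and the support of a fair vector is a union of actions. Hence \emph{every connected component of the support of a multi-component is an end component}. This gives a quick proof of a well-known fact.

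\begin{lemma}\label{lem-transient}
The expected number of steps that use transient transitions is bounded by a constant depending only on $\A$.
\end{lemma}

\begin{proof}
We look for $b\in\R^Q$ such that $b\cdot\partial\bP_\alpha\le-1$ for every action $\alpha$ outside the MECs, and $b\cdot\partial\bP_\alpha\le0$ for every other action. If there were none, Farkas' lemma would give a multi-component that is positive on a transient transition, which is impossible. Since $b\cdot\partial\bP_\alpha$ is the expected change of $b(p_i)$ under $\alpha$, the expected number of transient steps is at most $\max b-\min b$.
\end{proof}

\subsection{Ranking Functions}

Let $C$ be a set of counters and let $R\subseteq B$ be a union of actions. Think of $C$ as the counters already bounded and of $R$ as the transitions not yet bounded. Given $\ba_p\in\R^{\Count}$ and $b(p)\in\R$ for all $p\in Q$, put
\[
r(p\bv)=\ba_p\cdot\bv+b(p),\qquad r(t)=\ba_p\cdot\bu+b(q)-b(p)\quad\text{for }t=(p,\bu,q)\in R,
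\]
and put $r(\bz)=\sum_{t\in R}\bz(t)r(t)$ for $\bz$ supported on $R$. We call $r$ a \emph{ranking function for $(C,R)$} if
\begin{description}
\item[(R1)] $\ba_p=\ba_q$ whenever $(p,\bu,q)\in R$;
\item[(R2)] for each $c\notin C$, the weight $\ba_p(c)$ is a number $a(c)\ge0$ that does not depend on $p$;
\item[(R3)] $r(\bP_\alpha)\le0$ for each action $\alpha\subseteq R$.
\end{description}
By (R1), a step along $t\in R$ changes the rank by exactly $r(t)$. By (R3), no action in $R$ increases the rank in expectation.

\subsection{The Algorithm}

Start with $(C,R)=(\emptyset,B)$ and apply the following rules as long as possible, breaking ties in a fixed order.
\begin{description}
\item[Rule 1.] If some ranking function has $a(c)>0$ for a counter $c\notin C$, add $c$ to $C$.
\item[Rule 2.] Otherwise, if some ranking function has $r(t)\ne0$ for a transition $t\in R$, remove the action containing $t$ from $R$.
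\end{description}
There are at most $d+|B|$ applications. To find the next one, add a single constraint $a(c)\ge1$, $r(t)\ge1$ or $r(t)\le-1$ to the homogeneous linear system (R1)--(R3) and test feasibility. So the algorithm runs in polynomial time.

In Example~\ref{ex-coins}, the sum of the counters is a ranking function, so both counters enter $C$. The four inequalities (R3) add up to $0\le0$, so all of them are tight. This forces equal weights and a constant $b$. Hence Rule~2 never applies, and the output has $R=T$.

\subsection{Upper Asymptotic Estimates}

A computation may leave $B$ along transient transitions and come back, even if $\A$ is DAG-like. We therefore define the \emph{$B$-phase} of a computation as its prefix up to termination or up to the first visit to another MEC, whichever comes first. It includes its last configuration, and it may be infinite. Each of its transitions is in $B$ or is transient. Let $Z(C,R)$ be the larger of two quantities: the number of steps of the $B$-phase outside $R$, and the supremum of the values taken in the $B$-phase by counters in $C$.

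\begin{lemma}\label{lem-upper}
The output $(C,R)$ of the algorithm satisfies $Z(C,R)\preceq n^{k(B)}$, where $k(B)=3^{d+|B|}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem-transient} and Markov's inequality give $Z(\emptyset,B)\preceq n$. Suppose that $Z(C,R)\preceq n^e$ with $e\ge1$, and that a rule, applied with ranking function $r$, turns $(C,R)$ into $(C',R')$. It suffices to show that $Z(C',R')\preceq n^{3e}$. Hidden constants below depend only on $\A$ and $r$.

Given $\varepsilon>0$, choose $K\geq 1$ such that $N=Kn^e$ satisfies $\prob[Z(C,R)>N]\le\varepsilon$. Let $J_i$ count the steps outside $R$ among the first $i$ steps, and write $r_i=r(p_i\bv_i)$. Let $\tau$ be the first time $i$ at which the phase ends, or a counter in $C$ exceeds $N$, or $J_i>N$. With probability at least $1-\varepsilon$, the time $\tau$ is the end of the phase. For all $i\le\tau$,
\begin{equation}\label{eq-box}
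J_i\le N+1,\qquad \bv_i(c)\ge-U\ \text{ for all }c,\qquad \bv_i(c)\le N+U\ \text{ for }c\in C.
\end{equation}

\textbf{Rule 1, adding $c$:}
A step from $p\bv$ along $(p,\bu,q)$ changes the rank by $(\ba_q-\ba_p)\cdot\bv+O(1)$. By (R2), $\ba_q-\ba_p$ vanishes outside $C$. So by \eqref{eq-box} there is a constant $M$ such that, up to time $\tau$, each step raises the rank by at most $MN$, and $r_i\ge a(c)\max(\bv_i(c),0)-MN$. The second bound uses that the weights outside $C$ are non-negative. Consequently
\[
Y_i=r_i+MN\,(N+2-J_i),
\]
stopped at $\tau$, is a supermartingale with $Y_i\ge a(c)\max(\bv_i(c),0)$ and $Y_0=O(N^2)$. By Ville's inequality, $c$ exceeds $\lambda N^2$ by time $\tau$ with probability $O(1/\lambda)$.

\textbf{Rule 2, removing $\alpha$:}
Rule~1 did not apply, so $a(c)=0$ for all $c\notin C$. By \eqref{eq-box} there is $G=O(N)$ with $|r_i|\le G$ for $i\le\tau$. Put $W_i=(G-r_i)^2\in[0,4G^2]$. If an action $\beta\subseteq R$ is selected at a time $i<\tau$, the conditional expectation of $W_{i+1}-W_i$ is
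\[
-2(G-r_i)\,r(\bP_\beta)+\sum_{t\in\beta}P(t)\,r(t)^2 .
\]
Both terms are non-negative, and for $\beta=\alpha$ the second is a constant $\gamma>0$. There are at most $N+1$ other steps before $\tau$, and each lowers $W_i$ by at most $4G^2$. Let $X$ be the number of selections of $\alpha$ before $\tau$. Summing over $i<\min(\tau,l)$ and letting $l\to\infty$ gives
\[
\gamma\,\E[X]\le4G^2+4G^2(N+1)=O(N^3).
\]
By Markov's inequality, $X>\lambda N^3$ has probability $O(1/\lambda)$.

In both cases, a large constant $\lambda$ gives $Z(C',R')\le N+\lambda N^3$ with probability at least $1-2\varepsilon$.
\end{proof}

\section{Lower Asymptotic Estimate \texorpdfstring{$2^n$}{2\^{}n}}\label{sec-lower}

Let $(C,R)$ now be the output of the algorithm. We show that everything it failed to bound can be made exponential.

\begin{lemma}\label{lem-lower}
For every sufficiently small $\delta>0$ and all large $n$ there is a strategy with the following property. From any state of $B$, with all counters at least $n$, it produces with probability $1-2^{-\Omega(n)}$ a finite computation in $B$ such that
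\begin{itemize}
\item its length is at most $2^{2\delta n}$, and all counters stay at least $n/2$;
\item every $t\in R$ is used at least $2^{\delta n}$ times, and every $c\notin C$ ends with value at least $2^{\delta n}$.
\end{itemize}
\end{lemma}

If $R=\emptyset$, then $C=\Count$, since otherwise Rule~1 would apply with $r(p\bv)=\bv(c)$. The empty computation then suffices. So assume $R\ne\emptyset$.

\subsection{Duality}

A \emph{component} is the set of transitions of a connected component of the undirected graph formed by $R$. Let $h$ be the number of components. For $\bz$ supported on $R$ and a component $H$, let $\bz_H$ equal $\bz$ on $H$ and $0$ elsewhere. If $\bz$ is fair or a circulation, then so is $\bz_H$.

\begin{lemma}\label{lem-dual}
\begin{enumerate}
\item There is a multi-component $\bx$ with support $R$ such that $\Delta_C(\bx_H)=\vec0$ for every component $H$, and $\Delta(\bx)(c)\ge2$ for every $c\notin C$. In particular, all components are end components.
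\item For every circulation $\bz$ supported on a component $H$ there is a fair circulation $\by$ supported on $H$ with $\Delta_C(\by)=\Delta_C(\bz)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (R1) and (R2), the weights on a component $H$ consist of an arbitrary vector $\ba_H\in\R^C$ and the common numbers $a(c)$, $c\notin C$. For any $\bz$ supported on $R$,
\begin{equation}\label{eq-form}
r(\bz)=\sum_H\ba_H\cdot\Delta_C(\bz_H)+\sum_{c\notin C}a(c)\,\Delta(\bz)(c)+b\cdot\partial\bz .
\end{equation}
View this as a linear form in the unknowns $\ba_H$, $a(c)$ and $b$. The ranking functions form the cone given by $-a(c)\le0$ and $r(\bP_\alpha)\le0$ for $\alpha\subseteq R$. As neither rule applies, the form $r(\bz)+2\sum_{c\notin C}a(c)$ vanishes on this cone. By Farkas' lemma it equals $r(\by)-\sum_{c\notin C}\mu_ca(c)$, where $\mu_c\ge0$ and $\by\ge\vec0$ is fair and supported on $R$. Comparing coefficients by means of \eqref{eq-form}, we get
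\[
\partial(\by-\bz)=\vec0,\qquad \Delta_C(\by_H-\bz_H)=\vec0\ \text{ for all }H,\qquad \Delta(\by-\bz)(c)\ge2\ \text{ for }c\notin C.
\]
For (1), take $\bz=-\sum_{\alpha\subseteq R}\bP_\alpha$ and $\bx=\by-\bz$. For (2), take the given $\bz$ and use $\by_H$.
\end{proof}

Fix such an $\bx$. For each component $H$ fix a state $p_H$ of $H$, and let $V_H$ be the vector space of all $\Delta_C(\bz)$, where $\bz$ is a circulation supported on $H$. Applying (2) to a basis of $V_H$ gives a linear map $\Gamma_H$ from $V_H$ to the fair circulations supported on $H$ such that
\[
\Delta_C(\Gamma_H(\bo))=\bo\qquad\text{for all }\bo\in V_H .
\]

\subsection{Iterating Multi-components}

Let $m$ be a large integer, and let $\by$ be a multi-component with
\begin{equation}\label{eq-range}
\tfrac12m\,\bx_H\le\by\le2m\,\bx_H .
\end{equation}
In each non-deterministic state $p$ of $H$, select $t\in\Out(p)$ with probability $\by(t)/\by(p)$. Since $\by$ is fair, the probabilistic states of $H$ obey the same formula. We obtain an irreducible Markov chain on the states of $H$. Since $\by$ is a circulation, $p\mapsto\by(p)$ is an invariant measure.

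An \emph{iteration of $\by$} consists of $\lceil\by(p_H)\rceil$ excursions of this chain from $p_H$ back to $p_H$. Its \emph{outcome} $\bz\in\R^T$ records how often each transition was used. The outcome is a circulation supported on $H$, and $|\bz|$ is the length of the iteration.

\begin{lemma}\label{lem-iterate}
For every $\eta>0$ there is $\kappa\in(0,1]$ such that $\prob[\,|\bz-\by|>\eta m\,]\le\exp(-\kappa m)$ for all large $m$, all $H$, and all multi-components $\by$ satisfying \eqref{eq-range}.
\end{lemma}

\begin{proof}
By \eqref{eq-range}, a transition $t\in H$ leaving $p$ has probability at least $\bx(t)/(4\bx(p))$. So from every state, the chain enters $p_H$ within the next $|Q|$ steps with probability at least a positive constant. The length of an excursion therefore has an exponential tail, uniformly in $m$ and $\by$. By the cycle formula, an excursion uses $t$ on average $\by(t)/\by(p_H)$ times. Thus $\bz$ is a sum of $\Theta(m)$ independent vectors, and $|\E[\bz]-\by|=O(1)$. Apply Bernstein's inequality in each coordinate.
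\end{proof}

\subsection{Witness Strategy}

Let $g=\lceil2U|\bx|\rceil$ and $m=\lfloor n/K\rfloor$. The constant $K$ and a tolerance $\eta>0$ will be chosen below. For each component $H$, the \emph{offset} $\bo_H\in V_H$ is the total effect on $C$ of all iterations completed in $H$ so far. The next iteration in $H$ is always an iteration of
\[
\by=m\,\bx_H-\Gamma_H(\bo_H).
\]
It \emph{succeeds} if its outcome satisfies $|\bz-\by|\le\eta m$. After the first failure the strategy gives up and plays arbitrarily.

The strategy $\sigma$ works in rounds. Let $s$ be the number of iterations made in each component during the earlier rounds; initially $s=0$. In a round, $\sigma$ does the following for each component $H$ in a fixed order:
\begin{itemize}
\item it makes a \emph{trip} to $p_H$, selecting actions of $B$ uniformly at random until it gets there;
\item it makes $1+\lfloor s/g\rfloor$ iterations in $H$.
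\end{itemize}
It stops at the end of the first round after which $s\ge2^{\delta n}$.

\subsection{Analysis of \texorpdfstring{$\sigma$}{sigma}}\label{sec-analysis}

\begin{proof}[Proof of Lemma~\ref{lem-lower}]
The constants are chosen in the order $\eta,\kappa,K,\delta$.

\textbf{A single iteration:}
We have $\Delta_C(\by)=-\bo_H$, so the offset after an iteration is
\[
\bo_H+\Delta_C(\bz)=\Delta_C(\bz-\by).
\]
It depends only on the error of that iteration. As long as all iterations succeed, it follows that $|\bo_H|$, $|\by-m\bx_H|$ and $|\bz-m\bx_H|$ are all $O(\eta m)$, with hidden constants independent of $\eta$ and $m$. Since $\bx$ is positive on $H$, we can fix $\eta$ so small that both $\by$ and $\bz$ lie in the range \eqref{eq-range}, and
\begin{equation}\label{eq-effect}
|\Delta(\bz)-m\,\Delta(\bx_H)|\le m/h .
\end{equation}
In particular, $\by$ is a multi-component whenever $\sigma$ has to iterate it. Take $\kappa$ from Lemma~\ref{lem-iterate}. We will require $\delta\le\kappa/(3K)$, so that $\delta n\le\kappa m/2$ for large $n$.

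\textbf{The good event:}
The first round sets $s$ to $1$. Every round multiplies $s$ by at least $1+1/g$ and raises it to at most $2s+1$. So there are $O(m)$ rounds and at most $3h\cdot2^{\delta n}$ iterations. The probability that one of them fails is at most $3h\cdot2^{\kappa m/2}\exp(-\kappa m)=2^{-\Omega(m)}$.

The $O(m)$ trips have prescribed endpoints, so they can be sampled independently in advance. Their lengths are hitting times in a fixed finite irreducible chain, and thus have exponential tails. Pad them with zeros to $\Theta(m)$ terms. By Bernstein's inequality, their total length is $O(m)$ except with probability $2^{-\Omega(m)}$. From now on assume that this bound holds and that all iterations succeed.

\textbf{Counters in $C$:}
The completed iterations contribute $\sum_H\bo_H$, which has norm $O(m)$. The current iteration has length at most $2m|\bx|$, so it also contributes $O(m)$.

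\textbf{Counters outside $C$:}
By \eqref{eq-effect}, one iteration in each component raises such a counter by at least $2m-m=m$ in total. So the iterations of the earlier rounds contribute at least $ms$. Those of the current round have total length at most $2m|\bx|(1+s/g)$. At any moment, they have therefore subtracted at most $gm+ms$. The contribution of all iterations never falls below $-gm$.

\textbf{Conclusion:}
Including the trips, no counter ever loses more than $K_0m$, where $K_0$ does not depend on $K$ or $\delta$. With $K=2K_0$, all counters stay at least $n/2$. At the end, every $c\notin C$ has value at least $ms\ge2^{\delta n}$. Every iteration in $H$ uses every transition of $H$, because $\bz\ge m\bx_H/2$. So every $t\in R$ is used at least $s\ge2^{\delta n}$ times. The total length is $O(m2^{\delta n})$, which is at most $2^{2\delta n}$ for large $n$.
\end{proof}

\section{DAG-like and General VASS MDPs}\label{sec-general}

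Lemmas~\ref{lem-upper} and~\ref{lem-lower} already prove Theorem~\ref{thm-main} for strongly connected $\A$. In general, a counter that has become exponential in one MEC no longer restricts the next one.

For a set $D$ of counters, let $\A-D$ be $\A$ with these counters deleted. It has the same MECs as $\A$. Let $(C(B,D),R(B,D))$ be the output of the algorithm for the MEC $B$ of $\A-D$. A \emph{chain} is a sequence of MECs $B_1,\dots,B_j$ in which each $B_{i+1}$ differs from $B_i$ and is reachable from it. It determines sets
\[
D_1=\emptyset,\qquad D_{i+1}=\Count\setminus C(B_i,D_i)\supseteq D_i .
\]
Call $\cC[c]$ \emph{large} if $c\in D_{j+1}$ for some chain, and call $\cT[t]$ \emph{large} if $t\in R(B_j,D_j)$ for some chain. For termination complexity we will only need the case in which all $D_i$ are empty.

\begin{lemma}\label{lem-small}
If $\F\in\{\cC[c],\cT[t]\}$ is not large, then for each $\varepsilon>0$ there are $K$ and $e$ such that $\prob^\sigma_{p\vec n}[\F>Kn^e]\le\varepsilon$ for all $n\geq 1$, $p$ and $\sigma$. If $\A$ is DAG-like, we can take $e=k$.
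\end{lemma}

\begin{proof}
Cut the computation, up to termination, into an initial segment that ends at the first visit to a MEC, followed by a $B_1$-phase, a $B_2$-phase, and so on. Here $B_i$ is the MEC in which the $i$-th phase starts, so the $B_i$ form a chain. The initial segment consists of transient steps, and each phase that has a successor ends with a transient step. By Lemma~\ref{lem-transient} there is a constant $j$ such that, with probability at least $1-\varepsilon/2$, the initial segment has at most $j$ steps and there are at most $j$ phases.

Take $K'$ from Lemma~\ref{lem-upper} for error probability $\varepsilon/(2j)$, large enough for every MEC of every $\A-D$. Put
\[
N_1=n+jU,\qquad N_{i+1}=K'N_i^{k(B_i)}.
\]
Condition on a history up to the start of the $i$-th phase at whose end the counters outside $D_i$ are at most $N_i$. The continuation of $\sigma$ is a strategy in $\A-D_i$, because the deleted counters can be recomputed from the transitions taken. Deleting counters can only prolong the phase. So, except with probability $\varepsilon/(2j)$, the counters outside $D_{i+1}$ stay at most $N_{i+1}$ throughout the phase, and the phase has at most $N_{i+1}$ steps outside $R(B_i,D_i)$.

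With probability at least $1-\varepsilon$, this holds for all phases. As $\F$ is not large, we then have $\F\le N_1+\dots+N_{l+1}$, where $l\le j$ is the number of phases. This sum is $O(n^e)$ for $e=k(B_1)\cdots k(B_l)\le3^{j(d+|T|)}$. If $\A$ is DAG-like, the $B_i$ are distinct, so $e\le3^{wd+|T|}=k$.
\end{proof}

\begin{lemma}\label{lem-large}
If $\F\in\{\cC[c],\cT[t]\}$ is large, then \textup{(Exp)} holds. If a chain of length one witnesses this, the probability can be made $1-2^{-\Omega(n)}$.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_j$ be a witnessing chain, and start in $B_1$. The strategy reads $n$ from the initial configuration. For $j=1$, use Lemma~\ref{lem-lower}. In general we show by induction that there is $\delta_i>0$ such that, with probability bounded away from zero, $B_i$ is reached before termination with all counters at least $\delta_in$ and those in $D_i$ at least $2^{\delta_in}$. For $i=1$, take $\delta_1=1$.

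Given this for $i$, apply Lemma~\ref{lem-lower} to $B_i$ in $\A-D_i$, with $n'=\lfloor\delta_in\rfloor$ and a small $\delta\le1/4$. This takes at most $2^{n'/2}$ steps, so the counters in $D_i$ keep at least half their value. Afterwards all counters are at least $n'/2$, those in $D_{i+1}$ are at least $2^{\delta n'}$, and each transition of $R(B_i,D_i)$ has been used at least $2^{\delta n'}$ times. If $i=j$, this gives (Exp). Otherwise the strategy tries to follow a simple path to $B_{i+1}$. This succeeds with probability at least a positive constant and changes the counters by $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The two cases exclude each other, because under (Exp) the superpolynomial function $n^{\log n}$ is not an upper asymptotic estimate. The conclusion of Lemma~\ref{lem-small} implies (Poly), since $\varepsilon$ is arbitrary.

Hence $\cC[c]$ and $\cT[t]$ satisfy (Exp) if they are large, and (Poly) otherwise. If $\A$ is strongly connected, there is just one chain, and it has length one. So the probability in (Exp) is $1-2^{-\Omega(n)}$, and one run of the algorithm determines the case.

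For $\cL=\sum_t\cT[t]$, run the algorithm on each MEC of $\A$, which takes polynomial time. If some $R(B,\emptyset)$ contains a transition $t$, then $\cL\ge\cT[t]$ satisfies (Exp) with probability $1-2^{-\Omega(n)}$ by Lemma~\ref{lem-large}. Otherwise every MEC has $R(B,\emptyset)=\emptyset$, and hence $C(B,\emptyset)=\Count$. Then all sets $D_i$ of all chains are empty, and nothing is large. Summing the bounds of Lemma~\ref{lem-small} over all $t$ gives (Poly) for $\cL$.

Finally, $2^{\delta n}\ge2^{n^{1-\varepsilon}}$ for large $n$. So (Exp) with probability tending to one makes $2^n$ a lower asymptotic estimate.
\end{proof}

\section{Conclusion}

Two pruning rules decide the polynomiality of termination in VASS MDPs. Each rule is justified by a short martingale argument. When neither applies and transitions remain, Farkas' lemma provides a strategy that survives for $2^{\Omega(n)}$ steps with high probability. The exponential lower bound for termination is therefore the same as for VASS. For counter and transition complexity the same holds in strongly connected VASS MDPs. Without strong connectivity, the exponential case is only guaranteed with constant probability, and recognizing it is NP-hard. We have not tried to optimize the degree $k$, and we leave open the question from \cite{A26} of computing exact degrees for DAG-like VASS MDPs.

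\end{document}
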